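# Sharp worst-case local rate of the cautious BFGS algorithm with modified Armijo-type line search

Claude

*Autonomous unpublished manuscript*

## Abstract

The cautious BFGS algorithm of Wan, Huang and Zheng starts each line search from a Barzilai-Borwein-type step instead of the unit step. We determine its worst-case local rate when the line search parameters satisfy $\sigma(2+\mu)<1$, as the published values do. If the iterates converge to a minimizer $x^*$ at which the Hessian is positive definite and locally Lipschitz, then $\|x_k-x^*\|\le C^k/k!$, where $C$ depends on the problem and the run. This holds in every dimension $n\ge2$ and for every positive definite initial matrix. Conversely, on every strictly convex quadratic whose Hessian $G$ is not a multiple of the identity, there are initial data for which $k\|x_{k+1}-x^*\|/\|x_k-x^*\|\to\operatorname{cond}(G)-1$. Hence the factorial cannot be improved. On the same examples, classical Armijo backtracking from the unit step, with constant below $1/2$, terminates or gives error ratios $O(2^{-k})$.

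**Keywords:** unconstrained optimization; cautious BFGS; inexact line search; superlinear convergence; lower bound

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x),\qquad n\ge2, \tag{1}$$

for a function $f$ of class $C^2$ with gradient $g$. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The cautious BFGS method of Li and Fukushima [1] searches along $d_k=-B_k^{-1}g_k$ and sets

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}\qquad\text{if }\ \frac{y_k^Ts_k}{\|s_k\|^2}\ge\epsilon\|g_k\|^\gamma, \tag{2}$$

and $B_{k+1}=B_k$ otherwise.

Wan, Huang and Zheng [2] combined (2) with a modified Armijo-type rule. Their step size is the largest $\alpha\in\{\beta_k,\beta_k\rho,\beta_k\rho^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f(x_k)+\sigma\alpha\Big(g_k^Td_k-\tfrac12\alpha\mu L_k\|d_k\|^2\Big), \tag{3}$$

where

$$\beta_k=-\frac{g_k^Td_k}{L_k\|d_k\|^2},\qquad L_{k+1}=\frac{s_k^Ty_k}{\|s_k\|^2}. \tag{4}$$

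The first trial $\beta_k$ goes back to Shi and Shen [3], and $L_k$ is the curvature estimate of Barzilai and Borwein [4]. For bounded level sets, a Lipschitz gradient and bounded positive $L_k$, it is proved in [2] that $\liminf\|g_k\|=0$. No rate is given there, and we know of none in the later literature.

The known rates for BFGS concern other step rules. The classical superlinear theory [5, 6] needs step sizes that tend to one. Bounds of the form $(C/k)^{k/2}$ on the distance to the minimizer, with explicit constants, are available for unit steps [7, 8], exact searches [9] and Armijo-Wolfe searches that try the unit step first [10]. On the negative side, Powell [11] exhibited long transient phases of unit-step methods on quadratics in two variables. For exact searches, Yuan [12], Liu, Li and Wen [13], and Xu and Hu [14] constructed nonquadratic functions that rule out certain estimates between nearby errors. Those examples do not determine the cumulative rate after $k$ steps.

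Here we find that rate for the algorithm of [2], assuming $\sigma(2+\mu)<1$. The values used in [2] are $\sigma=0.2$ and $\mu=1$.

- Every run that converges to a minimizer with a positive definite, locally Lipschitz Hessian satisfies $\|x_k-x^*\|\le(C/k)^k$ (Theorem 1). The exponent is twice that of the bounds just cited, although our constant depends on the run and is not explicit.
- This rate is attained, for suitable initial data, on every strictly convex quadratic whose Hessian is not a multiple of the identity. It is also attained with the initialization $B_0=I$, $L_0=1$ of [2], on a quadratic with condition number close to two (Theorem 2).

Section 2 states the algorithm and derives its recurrences. Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 concludes.

## 2 The algorithm and its recurrences

Since we study asymptotic rates, the stopping tolerance is zero.

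**Algorithm 1** (Cautious BFGS algorithm of [2])

Step 1. Take $x_0\in R^n$, a symmetric positive definite $B_0$, and constants $\sigma,\rho\in(0,1)$, $\mu\ge0$ and $\epsilon,\gamma,L_0>0$. Put $k=0$.

Step 2. Stop if $g_k=0$. Otherwise compute $d_k=-B_k^{-1}g_k$.

Step 3. Obtain $\alpha_k$ by backtracking from $\beta_k$ until (3) holds, and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 4. Compute $B_{k+1}$ by the cautious rule (2) and $L_{k+1}$ by (4). Increase $k$ and go to Step 2.

Let $x^*$ be a stationary point at which $G=\nabla^2f(x^*)$ is positive definite. In all proofs we pass to the variables $G^{1/2}(x-x^*)$ and keep the same letters for the transformed objects. The BFGS formula is invariant under this change. The minimizer becomes $0$, and the Hessian there becomes $I$.

We write $|\cdot|$ for the Euclidean and spectral norms in the new variables, and reserve $\|\cdot\|$ for the original norm. Thus a displacement $d$ has $\|d\|^2=d^TMd$, where $M=G^{-1}$.

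Let $u_k=\pm d_k/|d_k|$, with signs chosen so that $c_k:=u_k^Tu_{k-1}\ge0$. Put

$$S_k=\sqrt{1-c_k^2},\quad P_k=I-u_ku_k^T,\quad m_k=u_k^TMu_k,\quad H_k=B_k^{-1},\quad \chi_k=u_k^TB_ku_k .$$

Every trial step has the form $-t(g_k^Tu_k)u_k$. The first trial has $t=1/(L_km_k)$, and we denote the accepted value by $t_k$.

**Proposition 1** *Let $f$ be a strictly convex quadratic. A trial value $t>0$ satisfies (3) if and only if*

$$t(1+\sigma\mu L_km_k)\le2(1-\sigma). \tag{5}$$

*Moreover, $L_{k+1}=1/m_k$. If the update (2) is performed, then for any $t_k>0$,*

$$H_{k+1}-I=P_k(H_k-I)P_k, \tag{6}$$

$$\frac{d_{k+1}}{|d_k|}=\pm\chi_k\big[(1-t_k)u_k-P_k(H_k-I)u_k\big]. \tag{7}$$

*Proof* The trial step changes $f$ by $(-t+t^2/2)(g_k^Tu_k)^2$. Condition (3) asks for a change of at most $-\sigma(t+\mu L_km_kt^2/2)(g_k^Tu_k)^2$. This gives (5).

Since $y_k=s_k$, we have $L_{k+1}=1/m_k$, and the inverse update

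$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)+\frac{s_ks_k^T}{y_k^Ts_k}$$

becomes $H_{k+1}=P_kH_kP_k+u_ku_k^T$. This is (6), which is classical [15].

For (7) we may take $u_k=-d_k/|d_k|$. Then $g_{k+1}=|d_k|(B_ku_k-t_k\chi_ku_k)$. Multiply by $H_{k+1}$ and use

$$P_kH_kP_kB_ku_k=P_kH_k(B_ku_k-\chi_ku_k)=-\chi_kP_k(H_k-I)u_k.\qquad\square$$

**Remark 1** On a quadratic, $t=1$ is the exact line search. For $k\ge1$ the first trial is $t=m_{k-1}/m_k$, and it is accepted exactly when $t\le2-\sigma(2+\mu)$. So the condition $\sigma(2+\mu)<1$ says that a nearly exact first trial is accepted.

## 3 Rate of convergence

Throughout this section we make the following assumption.

**Assumption 1**

1. Algorithm 1 generates an infinite sequence, with all $L_k>0$, that converges to a stationary point $x^*$.
2. The Hessian of $f$ is positive definite at $x^*$ and Lipschitz continuous near $x^*$.
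3. $\sigma(2+\mu)<1$.

For strongly convex $f$, the first item follows from [2, Theorem 1] unless the algorithm terminates. The letter $C$ and the constants in $O(\cdot)$ may depend on the run, but never on $k$ or on the parameters $N$ and $\eta$ introduced below.

We use two results of Byrd and Nocedal [6, Theorems 2.1 and 3.2]. They concern BFGS updates with $y_k^Ts_k>0$, started from a positive definite matrix.

- **(A)** If $y_k^Ts_k/|s_k|^2$ is bounded away from zero and $|y_k|^2/y_k^Ts_k$ is bounded, then the cosine of the angle between $s_j$ and $B_js_j$ exceeds a fixed positive constant for at least half of the first $k$ indices, for every $k$.
- **(B)** If $\sum_k|y_k-s_k|/|s_k|<\infty$, then $B_k$ and $B_k^{-1}$ are bounded.

**Lemma 1** *The sequences $B_k$, $H_k$ and $t_k$ are bounded. There are $q\in(0,1)$ and $S_*\in(0,1/2]$ such that, for all large $k$, (6) and (7) hold up to errors $O(q^k)$, and*

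$$t_k=m_{k-1}/m_k+O(q^k)\qquad\text{whenever }S_k\le S_*. \tag{8}$$

*Proof* Put $\delta_k=|x_k|+|x_{k+1}|$. Then $y_k=s_k+O(\delta_k|s_k|)$ and $L_{k+1}=1/m_k+O(\delta_k)$. As $g_k\to0$, the update (2) is eventually always performed.

All trial steps have length $O(|x_k|)$. By Taylor's formula, the acceptance test is (5) with a term $O(|x_k|)$ added inside the left parentheses. Hence $t_k$ is bounded and bounded away from zero.

By (3), $f(x_k)-f(x_{k+1})\ge\sigma t_k(g_k^Tu_k)^2$. At the indices supplied by (A), this is at least $|g_k|^2/C$, and hence at least a fixed fraction of $f(x_k)-f(0)$. Therefore $\delta_k=O(q^k)$ for some $q<1$, and (B) applies. The computations for (6) and (7) now go through with errors $O(q^k)$.

Finally, $1/(L_km_k)=m_{k-1}/m_k+O(q^k)=1+O(S_k+q^k)$. Since $1+\sigma\mu<2(1-\sigma)$, the first trial is accepted when $S_k$ is small and $k$ is large. □

Fix a large integer $N$ and put $K=\lceil\sqrt N\rceil$. We write $X\approx Y$ if $|X-Y|\le N^Cq^K$. Such an error is eventually smaller than any fixed power of $1/N$. The relation $\approx$ survives division by any quantity bounded below by such a power.

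Define

$$E_K=H_K-I,\qquad E_{k+1}=P_kE_kP_k,\qquad b_k=P_kE_ku_k\qquad(k\ge K).$$

By Lemma 1, $|E_k|\le C$ and $E_k\approx H_k-I$. For $k>K$ we have $E_ku_{k-1}=0$. Write

$$u_k=c_ku_{k-1}+S_kw_k,\qquad |w_k|=1,\quad w_k\perp u_{k-1},$$

so that $E_ku_k=S_kE_kw_k$. The central quantity is the matrix error in the direction in which the search line turns:

$$r_k=\begin{cases}|E_kw_k|,&S_k\ge N^{-2},\\0,&\text{otherwise.}\end{cases}$$

We shall show that $r_k$ can be of size $\eta$ for only $O(1/\eta)$ iterations, and that the product of the numbers $\max\{r_k,1/N\}$ controls the error.

By (7), there is a real $\kappa_k$ with $|\kappa_k|=|d_{k+1}|/(\chi_k|d_k|)$ and $\kappa_ku_{k+1}\approx(1-t_k)u_k-b_k$. Taking components gives

$$\kappa_kc_{k+1}\approx1-t_k,\qquad \kappa_kS_{k+1}w_{k+1}\approx-b_k. \tag{9}$$

For $k>K$ we have $|b_k|\le CS_k$. Also $|1-t_k|\le C(S_k+q^K)$, by (8) and the boundedness of $t_k$. Hence Lemma 1 yields

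$$|\kappa_k|\le C(S_k+q^K). \tag{10}$$

Let $U_k$ be the rotation in the plane of $u_{k-1}$ and $w_k$ that takes $u_{k-1}$ to $u_k$. Put

$$w_k'=U_kw_k=c_kw_k-S_ku_{k-1},\qquad D_k=I-(1-c_k)w_kw_k^T.$$

Since $P_kw_k=c_kw_k'$, we have $P_k=U_kD_k$ on $u_{k-1}^\perp$. Therefore, if $k>K$ and $S_k\ge N^{-2}$, then

$$E_{k+1}=U_kD_kE_kD_kU_k^T,\qquad E_{k+1}w_k'=\frac{c_kb_k}{S_k},\qquad c_kr_k\le\frac{|b_k|}{S_k}\le r_k. \tag{11}$$

From now on, $\eta\ge1/N$.

**Lemma 2** *Suppose that $k>K$, $r_k\ge\eta/2$ and $|b_k|\ge\eta S_k/4$. Put $\lambda_k=\operatorname{sign}(\kappa_k)|b_k|/S_k$. Then $S_{k+1}\ge N^{-2}$ and*

$$\kappa_kS_{k+1}\approx\lambda_kS_k,\qquad \frac{b_k}{S_k}\approx-\lambda_kw_{k+1},\qquad E_{k+1}w_k'\approx-c_k\lambda_kw_{k+1}, \tag{12}$$

$$r_{k+1}\ge(1-S_k^2)r_k-N^{-4}. \tag{13}$$

*The hypothesis on $b_k$ follows from the others if $S_k\le1/2$.*

*Proof* Since $r_k>0$, we have $S_k\ge N^{-2}$ and $|b_k|\ge N^{-3}/4$. By (9), $|\kappa_k|S_{k+1}\approx|b_k|$. Together with (10), this gives $S_{k+1}\ge\eta/C\ge N^{-2}$.

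The relations (12) now follow from (9) and (11). For (13), use

$$r_{k+1}\ge|w_{k+1}^TE_{k+1}w_k'|\approx c_k|\lambda_k|\ge c_k^2r_k.$$

The last assertion follows from $|b_k|\ge c_kS_kr_k$. □

We need a potential whose range does not grow as $\eta$ decreases. For symmetric $E$ and $R>0$, let

$$W_R(E)=\log\det\Big(I+\frac{E^2}{R^2}\Big)-\log\det\Big(I+\frac{E^2}{81R^2}\Big).$$

This is a sum of increasing functions of the singular values of $E$, and $0\le W_R\le n\log81$. In particular, $W_R(PEP)\le W_R(E)$ for every orthogonal projector $P$.

**Lemma 3** *Let $|u|=1$, $P=I-uu^T$, $E_+=PEP$ and $b=PEu$. If either $|E_+b|\le R|b|$ or $|b|\le\min\{R,|u^TEu|\}$, then*

$$W_R(E)-W_R(E_+)\ge\tfrac1{26}\min\{1,|Eu|^2/R^2\}.$$

*Proof* By scaling, take $R=1$. Put $X=|b|^2$, $Y=|u^TEu|$ and $\Gamma=X+X^2+Y^2$, so that $\Gamma\ge|Eu|^2$. For real $z$, the Schur complement formula gives

$$Z(z):=\frac{\det(I+izE)}{\det(I+izE_+)}=1+iz\,u^TEu+z^2b^T(I+izE_+)^{-1}b.$$

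The quantity to be estimated equals $\log\big(|Z(1)|^2/|Z(1/9)|^2\big)$.

The number $b^T(I+izE_+)^{-1}b$ has real part in $[0,X]$ and imaginary part in $[-X/2,X/2]$. Thus, for $0<z\le1$,

$$|Z(z)|^2\le(1+z^2X)^2+(zY+z^2X/2)^2\le1+2z^2\Gamma.$$

In particular, $|Z(1/9)|^2\le1+\Gamma/24$.

Under the first hypothesis, the Cauchy-Schwarz inequality gives $b^T(I+E_+^2)^{-1}b\ge X/2$. Hence

$$|Z(1)|^2\ge(1+X/2)^2+\max\{Y-X/2,0\}^2\ge1+X+X^2/8+Y^2/3.$$

Under the second hypothesis, $X\le Y$ and $\Gamma\le3Y^2$, and $|Z(1)|^2\ge1+Y^2/4$.

In both cases $|Z(1)|^2\ge1+\Gamma/12$. Finally,

$$\log\frac{1+\Gamma/12}{1+\Gamma/24}\ge\frac{\Gamma}{24+2\Gamma}\ge\frac{\min\{1,\Gamma\}}{26}.\qquad\square$$

Define the index sets

$$\mathcal R=\{K<k\le N:\eta\le r_k\le2\eta\},\qquad \mathcal A=\{K<k\le N:r_k\ge\eta/2,\ r_{k+1}\le4\eta\}.$$

**Lemma 4** *We have $\sum_{k\in\mathcal A}S_k^2\le C$. Apart from at most $C$ indices, $\mathcal R$ is covered by at most $C$ intervals of integers $J\subset\mathcal A$ on which*

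$$\eta/2\le r_k\le4\eta,\qquad S_k\le S_*. \tag{14}$$

*Proof* Let $k\in\mathcal A$. If $|b_k|\ge\eta S_k/4$, then Lemma 2 gives $|E_{k+1}b_k|/|b_k|\approx r_{k+1}$, so $|E_{k+1}b_k|\le5\eta|b_k|$. Otherwise $|b_k|<\eta S_k/4\le|E_ku_k|/2$, so $|b_k|\le\min\{5\eta,|u_k^TE_ku_k|\}$.

In either case Lemma 3 applies with $R=5\eta$. Since $|E_ku_k|\ge\eta S_k/2$, it gives

$$W_{5\eta}(E_k)-W_{5\eta}(E_{k+1})\ge S_k^2/2600.$$

The potential never increases and lies in $[0,n\log81]$. This proves the first assertion.

Let $\bar r_k$ be the point of $[\eta/2,4\eta]$ nearest to $r_k$. If $K<k<N$ and $\bar r_{k+1}<\bar r_k$, then $k\in\mathcal A$, $\bar r_k\le r_k$ and $\bar r_{k+1}\ge r_{k+1}$. In that case

$$\bar r_k-\bar r_{k+1}\le16\eta S_k^2+N^{-4}.$$

This is trivial for $S_k>1/2$, and it follows from (13) for $S_k\le1/2$. Summing shows that the total decrease of $\bar r_k$ on $(K,N]$ is at most $C\eta$. Hence so is its total variation.

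Consider the maximal intervals in $(K,N]$ on which $\eta/2\le r_k\le4\eta$, and keep those that meet $\mathcal R$. Each of them, except possibly the last, contributes at least $\eta/2$ to the variation. So there are at most $C$ of them.

In each such interval, every index but the last belongs to $\mathcal A$. Remove these last indices, together with the at most $C$ indices of $\mathcal A$ for which $S_k>S_*$. What remains has the required form. □

**Lemma 5** *The set $\mathcal R$ has at most $C/\eta$ elements.*

*Proof* Since $r_k\le C$, we may assume $\eta\le C$. It suffices to bound the length of an interval $J$ from Lemma 4.

Let $\psi(z)$ be the point of $[-4\eta,4\eta]$ nearest to $z$, and define a second potential

$$V_k=\operatorname{tr}\big(M\psi(E_k)\big),\qquad |V_k|\le C\eta.$$

We show that $V_k$ increases by an amount of order $\eta^2$ at each step of $J$, up to errors whose sum is $O(\eta)$.

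*The change of $V_k$.* For symmetric $X$ and $Y$, the Frobenius norm satisfies $|\psi(X)-\psi(Y)|_F\le|X-Y|_F$. To see this, express both differences with an eigenbasis of $X$ on the left and one of $Y$ on the right, and use that $\psi$ is 1-Lipschitz.

For $k\in J$ we have

$$|D_kE_kD_k-E_k|_F\le3(1-c_k)r_k\le12\eta S_k^2.$$

So (11) gives $\psi(E_{k+1})=U_k\psi(E_k)U_k^T+O(\eta S_k^2)$. Moreover,

$$U_k=I+S_k(w_ku_{k-1}^T-u_{k-1}w_k^T)+O(S_k^2),\qquad\psi(E_k)u_{k-1}=0.$$

It follows that

$$V_{k+1}-V_k=-2S_k\,u_{k-1}^TM\psi(E_k)w_k+O(\eta S_k^2). \tag{15}$$

*The vector $\psi(E_k)w_k$.* Let $k-1,k\in J$, and abbreviate

$$E=E_k,\qquad w=w_k,\qquad w'=w_{k-1}',\qquad h=-c_{k-1}\lambda_{k-1}.$$

By (11) and (12), $Ew'\approx hw$ and $c_{k-1}^2r_{k-1}\le|h|\le4\eta$. Put $\nu_k=|Ew-hw'|$. The symmetry of $E$ gives $\nu_k^2\approx r_k^2-h^2$, whence

$$\nu_k^2\le r_k^2-r_{k-1}^2+32\eta^2S_{k-1}^2+N^{-4}.$$

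The first two terms telescope. By (14) and Lemma 4,

$$\sum_{k-1,\,k\in J}\nu_k^2\le C\eta^2. \tag{16}$$

Next, $(E\mp hI)(w\pm w')\approx Ew-hw'$. Since $\psi(\pm h)=\pm h$, we also have $|\psi(z)\mp h|\le|z\mp h|$ for all real $z$. Therefore both vectors $(\psi(E)\mp hI)(w\pm w')$ have norm at most $\nu_k+N^{-4}$. Averaging them gives

$$|\psi(E)w-hw'|\le\nu_k+N^{-4}. \tag{17}$$

*The line search.* Put $\ell=u_{k-1}^TMw'$. Since $u_{k-2}=c_{k-1}u_{k-1}-S_{k-1}w'$,

$$m_{k-1}-m_{k-2}=2S_{k-1}\ell+O(S_{k-1}^2).$$

On the other hand, (8), (9) and (12) give

$$(m_{k-1}-m_{k-2})S_k\approx m_{k-1}(1-t_{k-1})S_k\approx m_{k-1}c_k\lambda_{k-1}S_{k-1}.$$

Divide by $S_{k-1}$ and recall that $S_{k-1},S_k\ge N^{-2}$. We obtain

$$2S_k\ell=m_{k-1}c_k\lambda_{k-1}+O(S_{k-1}S_k). \tag{18}$$

*Summation.* Substitute (17) and (18) into (15), and use $2S_k\nu_k\le\eta S_k^2+\nu_k^2/\eta$. This gives

$$V_{k+1}-V_k=m_{k-1}c_{k-1}c_k\lambda_{k-1}^2+O\big(\eta S_{k-1}^2+\eta S_k^2+\nu_k^2/\eta\big).$$

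By (11) and (14), the main term is at least $\eta^2/C$. By Lemma 4 and (16), the errors sum to $O(\eta)$. Since $|V_k|\le C\eta$, we conclude that $(\#J-1)\eta^2\le C\eta$. □

**Theorem 1** *Under Assumption 1, there is a constant $C$, depending on the run, such that*

$$\|x_k-x^*\|\le(C/k)^k\le C^k/k!\qquad\text{for all }k\ge1.$$

*Proof* Put $\hat S_k=\max\{S_k,1/N\}$. We claim that

$$|\kappa_k|\,\hat S_{k+1}/\hat S_k\le C\max\{r_k,1/N\}\qquad(K<k<N). \tag{19}$$

If $S_{k+1}\le1/N$, this follows from (10). Otherwise $|\kappa_k|\hat S_{k+1}\approx|b_k|$ by (9). Here $|b_k|\le S_kr_k$ if $S_k\ge N^{-2}$, and $|b_k|\le CN^{-2}$ if not. Either bound gives (19).

Applying Lemma 5 with $\eta=2^j/N$ for $j=0,1,\dots$, we get

$$\sum_{K<k<N}\log\max\{Nr_k,1\}\le\sum_{j\ge0}CN2^{-j}(j+1)\le CN.$$

Now multiply the inequalities (19). The factors $\hat S_k$ telescope, at a cost of at most $N$, and the $\chi_k$ are bounded. Hence

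$$|d_N|=|d_{K+1}|\prod_{K<k<N}\chi_k|\kappa_k|\le C^NN^{K+2-N}.$$

Since $N^{K+2}\le C^N$ and $|x_N|\le C|g_N|\le C|d_N|$, the estimate holds for all large $N$. Enlarging $C$ covers the remaining indices. □

## 4 Slow examples on quadratic functions

In this section $\sigma(2+\mu)<1$ and $f(x)=\frac12x^TGx$ in the original variables, with $G$ positive definite. Let $\Lambda_1\ne\Lambda_2$ be eigenvalues of $G$, and put

$$a=\Lambda_1/\Lambda_2-1.$$

Take $x_0$ in the plane of two corresponding eigenvectors, and let $B_0$ leave this plane invariant. Then the whole run stays in the plane. We take $x_0$ so small that no update is skipped. This is possible because $f(x_k)$ decreases and $L_{k+1}$ is at least the smallest eigenvalue of $G$.

In the normalized eigenvector coordinates of the plane, write

$$u_k=(\cos\varphi_k,\sin\varphi_k),\qquad v_k=(-\sin\varphi_k,\cos\varphi_k),\qquad\theta_k=\varphi_k-\varphi_{k-1}\in(-\pi/2,\pi/2].$$

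Then $m_k=(1+a\sin^2\varphi_k)/\Lambda_1$. By (6), for $k\ge1$ we have $H_k=I+e_kv_{k-1}v_{k-1}^T$ on the plane, with a scalar $e_k>-1$. Powell [11] used a reduction of this kind for unit steps.

If $t_0\ne1$, Proposition 1 gives

$$e_1=v_0^T(H_0-I)v_0,\qquad(t_0-1)\tan\theta_1=v_0^TH_0u_0. \tag{20}$$

For $k\ge1$ it gives $e_{k+1}=e_k\cos^2\theta_k$ and, if $t_k\ne1$,

$$(t_k-1)\tan\theta_{k+1}=e_k\sin\theta_k\cos\theta_k,\qquad\frac{|d_{k+1}|}{|d_k|}=\frac{\chi_k|1-t_k|}{\cos\theta_{k+1}}. \tag{21}$$

When the first trial is accepted, $t_k=m_{k-1}/m_k$, that is,

$$t_k-1=-\frac{a\sin\theta_k\,\sin(\varphi_k+\varphi_{k-1})}{1+a\sin^2\varphi_k}. \tag{22}$$

If this is nonzero, the algorithm reduces to the recurrence

$$\tan\theta_{k+1}=-\frac{e_k}{a}\,\frac{(1+a\sin^2\varphi_k)\cos\theta_k}{\sin(\varphi_k+\varphi_{k-1})},\qquad e_{k+1}=e_k\cos^2\theta_k. \tag{23}$$

We first show that long phases of merely linear convergence need no fine tuning.

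**Proposition 2** *Let $n=2$ and fix $L_0>0$. For almost every pair $(x_0,\Delta)$, with $x_0$ small and $\Delta$ symmetric, there is $C$ with the following property. For all small $\eta>0$, the run from $B_0=G+\eta\Delta$ satisfies*

$$\eta/C\le\|x_{k+1}\|/\|x_k\|\le C\eta\qquad\text{for }1\le k\le1/(C\eta).$$

*Proof* In normalized variables, $H_0=I+\eta E+O(\eta^2)$ with $E=-G^{-1/2}\Delta G^{-1/2}$. Let $\varphi,u,v,m$ be the limits of $\varphi_0,u_0,v_0,m_0$ as $\eta\to0$. Outside a null set, the numbers $\sin2\varphi$, $v^TEv$ and $v^TEu$ are nonzero, and $L_0m\notin\{1,\rho,\rho^2,\dots\}$.

Then $t_0$ stays away from $1$, and (20) shows that $|e_1|$ and $|\theta_1|$ have exact order $\eta$. Suppose that $\varphi_{k-1}$ and $\varphi_k$ lie in a fixed small neighborhood of $\varphi$, that $\theta_k\ne0$, and that $|e_k|\ge|e_1|/2$. Then the first trial is accepted, and by (23), $|\theta_{k+1}|$ has exact order $\eta$, uniformly in $k$.

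Each step changes $\varphi_k$ by $O(\eta)$ and $\log|e_k|$ by $O(\eta^2)$. So these conditions persist for $1/(C\eta)$ steps. During that time $|1-t_k|$ has exact order $\eta$ by (22). The claim follows from (21), since $\|x_k\|$ is comparable to $|d_k|$. □

To obtain an infinite slow run, we make the direction oscillate around an eigenvector. Suppose that $e_1/a>0$, and introduce

$$h_k=\sqrt{e_k/a},\qquad p_k=(\varphi_{k-1},\varphi_k)/h_k\in R^2.$$

**Lemma 6** *Let $a$ be restricted to a compact subset of $(-1,\infty)\setminus\{0\}$. For every sufficiently small $\delta>0$ the following holds. Suppose that $a$, $h_1$ and $p_1$ depend continuously on $z\in[-3\delta,3\delta]$, with*

$$0<h_1\le\delta,\qquad|p_1-(1+z,0)|\le\delta/10.$$

*Then, for some $z$, the recurrence (23) is defined for all $k\ge1$, and the numbers $t_k$ in (22) satisfy*

$$0<|1-t_k|<1-\sigma(2+\mu),\qquad k|1-t_k|\to|a|.$$

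*Moreover, $e_k\to0$ and $\varphi_k\to0$.*

*Proof* The map $F(X,Y)=\big(Y,\;Y-1/(X+Y)\big)$ has the cycle

$$(1,0)\mapsto(0,-1)\mapsto(-1,0)\mapsto(0,1)\mapsto(1,0).$$

For $p_k$ near this cycle and $h_k$ small, (23) reads

$$p_{k+1}=F(p_k)+O(h_k^2),\qquad h_{k+1}^{-2}=h_k^{-2}+(\tan\theta_k/h_k)^2. \tag{24}$$

At all four points, the Jacobian of $F$ is the symmetric matrix $\begin{pmatrix}0&1\\1&2\end{pmatrix}$. Its eigenvalues are $1+\sqrt2$ and $1-\sqrt2$, with unit eigenvectors $(\sin\frac\pi8,\cos\frac\pi8)$ and $(\cos\frac\pi8,-\sin\frac\pi8)$.

Let $(\xi_k,\omega_k)$ be the coordinates, in this basis, of the deviation of $p_k$ from the $k$th point of the cycle. As long as $|\xi_k|\le\delta$ and $|\omega_k|\le3\delta$,

$$\begin{aligned}\xi_{k+1}&=(1+\sqrt2)\xi_k+O(\xi_k^2+\omega_k^2+h_k^2),\\ \omega_{k+1}&=(1-\sqrt2)\omega_k+O(\xi_k^2+\omega_k^2+h_k^2).\end{aligned} \tag{25}$$

Since $h_k\le\delta$, the error terms are at most $\delta/4$ for small $\delta$. Thus $|\omega_{k+1}|\le3\delta$, and $\xi_k=\pm\delta$ implies $\pm\xi_{k+1}>\delta$.

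We now use a standard shooting argument. For every $z$ we have $|\omega_1|\le3\delta$. Let $Z_\pm$ be the set of $z$ for which there is a first index with $|\xi_k|>\delta$, and $\pm\xi_k>\delta$ at that index. These sets are disjoint. They are relatively open, by continuity and because an orbit that touches $\xi=\pm\delta$ leaves on the same side at the next step. Also $\pm3\delta\in Z_\pm$, since $3\sin\frac\pi8>1.1$.

By connectedness, some $z$ belongs to neither set. Its orbit has $|\xi_k|\le\delta$ and $|\omega_k|\le3\delta$ for all $k$.

On this orbit, $|\theta_k|/h_k$ and $|\varphi_k+\varphi_{k-1}|/h_k$ lie in $[1/2,2]$. Hence (22) gives $0<|1-t_k|\le C\delta^2$, which is less than $1-\sigma(2+\mu)$ for small $\delta$. Also (24) gives $h_k\to0$, and therefore $e_k,\varphi_k\to0$.

Put $l=\limsup_k\max\{|\xi_k|,|\omega_k|\}$. Solving the first relation in (25) for $\xi_k$ and using the second as it stands, we obtain $l\le(\sqrt2-1)l+Cl^2$. Since $l\le3\delta$ is small, $l=0$.

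Consequently $|\theta_k|/h_k\to1$ and $|\varphi_k+\varphi_{k-1}|/h_k\to1$. By (24), $kh_k^2\to1$, and by (22), $k|1-t_k|\to|a|$. □

**Theorem 2** *Let $n\ge2$ and $\sigma(2+\mu)<1$.*

1. *Let $G$ be positive definite with eigenvalues $\Lambda_1\ne\Lambda_2$, and let $L_0>0$. There are $x_0$ arbitrarily close to $0$ and $B_0$ arbitrarily close to $G$ for which Algorithm 1 on $\frac12x^TGx$ does not terminate and*

$$\lim_{k\to\infty}k\,\frac{\|x_{k+1}\|}{\|x_k\|}=\Big|\frac{\Lambda_1}{\Lambda_2}-1\Big|. \tag{26}$$

2. *With $B_0=I$ and $L_0=1$, relation (26) holds for some $x_0$ and some $G=\operatorname{diag}(\Lambda_1,\Lambda_2,1,\dots,1)$, where $\Lambda_1=1/2$ and $\Lambda_2$ can be taken arbitrarily close to $1$.*

*In both cases $(k!\,\|x_k\|)^{1/k}\to|\Lambda_1/\Lambda_2-1|>0$, so Theorem 1 is sharp up to the value of $C$.*

*Proof* Suppose first that the initial iteration produces the state selected in Lemma 6. By Remark 1, every later first trial is accepted, so the run follows (23) forever.

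On the plane, $H_k\to I$ and $u_k\to(1,0)$. Thus $\chi_k\to1$, and $x_k=-B_kd_k$ gives $\|x_k\|/|d_k|\to\Lambda_1^{-1/2}$. Now (26) follows from (21), and the last assertion of the theorem follows from (26). It remains to produce the state.

1. Fix a small $h_1$ and apply Lemma 6 with $p_1=(1+z,0)$. This selects $\varphi_0=(1+z)h_1$, $\theta_1=-\varphi_0$ and $e_1=ah_1^2$.

By (5), the number $t_0=\rho^j/(L_0m_0)$ is determined by $\varphi_0$ and $L_0$, and $t_0\le2$. The function $m_0$ is strictly monotone in $\varphi_0\in[0,\pi/2]$, and its range contains only finitely many of the numbers $\rho^j/L_0$. Hence $t_0\ne1$ for all small $\varphi_0>0$.

In the basis $u_0,v_0$, set

$$H_0=\begin{pmatrix}1&(t_0-1)\tan\theta_1\\(t_0-1)\tan\theta_1&1+e_1\end{pmatrix},$$

and let $H_0$ be the identity on the orthogonal complement. Take $x_0$ to be a small multiple of $H_0^{-1}u_0$. By (20), these data produce the selected state. As $h_1\to0$ we have $H_0\to I$, which means $B_0\to G$ in the original variables.

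2. The choice $B_0=I$ becomes $H_0=G$ after normalization. Fix a small $\varphi_0>0$, put

$$\Lambda_2=1+\tfrac12\big(1-(1+z)^{-2}\big)\varphi_0^2,$$

and take $x_0$ to be a small multiple of $H_0^{-1}u_0$.

Then $a=-\frac12+O(\varphi_0^2)$, and the first trial $t_0=1/m_0=\frac12+O(\varphi_0^2)$ is accepted by (5). From (20),

$$e_1=-\tfrac12(1+z)^{-2}\varphi_0^2+O(\varphi_0^4),\qquad\theta_1=-\varphi_0+O(\varphi_0^3).$$

Therefore $h_1=\varphi_0/(1+z)+O(\varphi_0^3)$ and $p_1=(1+z,0)+O(\varphi_0^2)$. These estimates are uniform in $z$, and the data are continuous in $z$. For small $\varphi_0$, Lemma 6 supplies the required value of $z$. □

Taking the largest and smallest eigenvalues in part 1 makes the limit in (26) equal to $\operatorname{cond}(G)-1$.

**Remark 2** The slow rate is caused by the first trial (4). To see this, run the same planar data with the classical Armijo rule, that is, with $\beta_k=1$, $\mu=0$ and $\sigma<1/2$. The calculation is in the manner of [11].

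The unit step corresponds to $t=1/\chi_k=(1+e_k)/(1+e_{k+1})$. This tends to $1$, because $e_k$ moves monotonically toward $0$. So the unit step is eventually always accepted. Unless the run terminates, (21) then gives $\tan\theta_k\tan\theta_{k+1}=1+e_{k+1}$. Hence

$$|e_{k+2}|=\frac{|e_k|}{(1+\tan^2\theta_k)(1+\tan^2\theta_{k+1})}\le\frac{|e_k|}{(2+e_{k+1})^2}.$$

This shows first that $\sum|e_k|<\infty$, and then that $e_k=O(2^{-k})$. By (7), $\|x_{k+1}\|/\|x_k\|=O(2^{-k})$, in contrast with the order $1/k$ in (26).

## 5 Conclusions

For $\sigma(2+\mu)<1$, the worst-case rate of the algorithm of [2] at a minimizer with a positive definite, locally Lipschitz Hessian is $\exp(-k\log k+O(k))$ in every dimension $n\ge2$. The lower bound already occurs on quadratics, with no skipped update and no backtracking after the first iteration. On those examples, the classical Armijo rule gives errors at most $2^{-k^2/2+O(k)}$.

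These statements are asymptotic and do not conflict with the good performance at moderate accuracy reported in [2]. The infinite slow runs use specially chosen data, and Proposition 2 covers generic data only over a finite horizon. We have not determined the best constant in Theorem 1, or whether almost every run on a quadratic is asymptotically this slow.
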